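\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\Wt}{\tilde{W}}
\newcommand{\Wh}{\hat{W}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\overline{k}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Observer-Based Inverse Reinforcement Learning:\\
An Elementary Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the stability analysis of the history stack observer of Self, Coleman, Bai, and Kamalapurkar is reduced to two completions of squares and one integration. Their theorem asserts that the weight error is ultimately bounded for finitely informative data and tends to zero for persistently informative data. As printed, it is false: in a scalar example with persistently informative data, every choice of stacks leads to the wrong weights. Both assertions are proved here under the two properties of the stack that the original proof uses. For an explicit stack selection rule, boundedness is proved from finite informativity alone, and convergence from a quantitative form of persistent informativity. When stack updates have a dwell time, the observer converges to the true weights exactly when the least-squares solutions of the stacks do.
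\end{abstract}

\section{Introduction}
Inverse Reinforcement Learning (IRL) \cite{Ng}, like inverse optimal control \cite{Kalman}, seeks a cost for which an observed behavior is optimal. Online methods such as \cite{Kam,SAK} fit the cost to a finite record of samples, called a history stack, and replace the samples as better estimates become available. Self, Coleman, Bai, and Kamalapurkar \cite{SCBK} combine such a record with a Luenberger observer to obtain the history stack observer (HSO) for linear systems with quadratic costs. Their main result \cite[Thm.~2]{SCBK} asserts ultimate boundedness of the weight error for finitely informative (FI) data, and convergence for persistently informative (PI) data.

The proof in \cite{SCBK} obtains input-to-state stability (ISS) from a Lyapunov theorem \cite[Thm.~4.19]{Khalil} and then invokes a result on vanishing inputs \cite[Exercise~4.58]{Khalil}. The same route is followed for a nonlinear estimator in \cite{Ogri}. For a different update law, \cite{SAK} integrates a Lyapunov inequality between purges and analyzes the resulting recursion, assuming a dwell time and uniformly full rank stacks. In \cite{Town}, the gain of the HSO is modified, and the invariance principle is used to study convergence to equivalent costs.

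This paper gives a direct proof that invokes no stability theorem. Completing the square in the Riccati equation gives the error in each stored equation exactly. Completing the square in the update law gives a scalar inequality, whose integral yields boundedness and convergence together. Both devices are classical (see \cite{Brockett} for the first, and \cite{Khalil,SAK} for estimates of the second kind). The argument needs no dwell time, no uniform rank bound, and no bound on the state or the control.

The statement printed in \cite{SCBK} cannot be proved, because it is false. A stack can keep full rank while its smallest singular value decays at least as fast as the state estimation error, and its least-squares solution can then stay biased. Counterexamples are given in Section~\ref{sec:ex}.

In summary, Theorem~\ref{thm:main} proves both assertions of \cite{SCBK}, for the same observer and the same gains, under the stack properties used in the original proof. It also dispenses with those properties for an explicit selection rule, at the price of strengthening PI. Its proof is independent of the material that follows it, which shows why a correction is needed and when the strengthened condition holds.

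\section{Problem formulation}
The observed agent is modeled by
\begin{equation}
\dot x=Ax+B(u+d),\qquad y=Cx,
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and known $A,B,C$. The signal $d$ is a known, locally integrable probing input. The analysis in \cite{SCBK} has $d=0$, whereas its simulations use probing. Both cases are covered here.

The control $u$ is the optimal feedback for the running cost $x^TQx+u^TRu$, where $Q$ and $R\succ0$ are symmetric. Thus $u=-Fx$, where, for a symmetric matrix $S$,
\begin{equation}\label{eq:are}
RF=B^TS,\qquad A^TS+SA+Q=F^TRF.
\end{equation}
The task is to recover $(S,Q,R)$ from $y$ and $u$. The scale is fixed by taking $R_{11}=r_1$ as known.

\section{Inverse Reinforcement Learning}
Let $W^*\in\mathbb R^p$ list the entries of $S,Q,R$ on and above the diagonals, omitting $R_{11}$ and, optionally, entries known to be zero. Each $W\in\mathbb R^p$ then determines symmetric matrices $S_W,Q_W,R_W$. At a point $(\xi,u)$, the inverse Bellman error and the control residual of \cite{SCBK} are
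\begin{align*}
\delta&=2\xi^TS_W(A\xi+Bu)+\xi^TQ_W\xi+u^TR_Wu,\\
\Delta&=2B^TS_W\xi+2R_Wu.
\end{align*}
They are affine in $W$, so that
\[
\begin{bmatrix}\delta\\ \Delta\end{bmatrix}=g(\xi,u)W-\sigma_u(u),
\]
where $\sigma_u(u)=-r_1[u_1^2,2u_1,0,\ldots,0]^T$ and each entry of $g$ is a linear or quadratic form in $(\xi,u)$.

At $W=W^*$, \eqref{eq:are} gives $\delta=(u+F\xi)^TR(u+F\xi)$ and $\Delta=2R(u+F\xi)$. For $u=-Fx$ and a state estimate $\hat x$ with error $\tilde x:=x-\hat x$, this reads
\begin{equation}\label{eq:res}
g(\hat x,u)W^*-\sigma_u(u)=
\begin{bmatrix}\tilde x^TF^TRF\tilde x\\-2RF\tilde x\end{bmatrix}.
\end{equation}

\section{The history stack observer (HSO)}
Fix $N$. The stack recorded at times $0\le t_1<\dots<t_N$ consists of the matrix $\Sh$ with block rows $g(\hat x(t_i),u(t_i))$ and the vector $\Sigma_u$ with blocks $\sigma_u(u(t_i))$. Let $\Sigma$ denote $\Sh$ with $x$ in place of $\hat x$. The stack is \emph{full rank} if $\rank\Sh=p$. In that case, $\Sh^+:=(\Sh^T\Sh)^{-1}\Sh^T$ has norm $1/\smin(\Sh)$.\footnote{Norms are Euclidean or induced, and $\smin(E):=\min_{\|v\|=1}\|Ev\|$. Solutions are absolutely continuous, and differential relations hold almost everywhere.}

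The stack in use changes finitely often on bounded time intervals, and is full rank from some time $t_M$ on. The HSO of \cite{SCBK} is
\begin{align}
\dot{\hat x}&=A\hat x+B(u+d)+K_3(y-C\hat x),\label{eq:xhat}\\
\dot{\Wh}&=K_4(t)\Sh^+(\Sigma_u-\Sh\Wh),\quad t\ge t_M,\label{eq:what}
\end{align}
with $\Wh$ held constant before $t_M$. The gain conditions are those of \cite{SCBK}:
\begin{itemize}
\item[(G)] $A-K_3C$ is Hurwitz, and $K_4$ is measurable and symmetric, with $0\prec\kl I\preceq K_4(t)\preceq\ku I$ for $t\ge t_M$.
\end{itemize}
The weight error $\Wt:=W^*-\Wh$ is \emph{ultimately bounded} (UB) if $\limsup_{t\to\infty}\|\Wt(t)\|$ has a finite bound that is independent of $\Wh(0)$.

Fix $\lambda>0$ such that every eigenvalue of $A-K_3C$ has real part less than $-\lambda$. To a full rank stack, associate
\[
w:=W^*-\Sh^+\Sigma_u,\qquad
\eta:=\frac{e^{-\lambda t_1}}{\smin(\Sh)}.
\]
The vector $w$ is the error of the least-squares solution of the stack. The number $\eta$ can be computed by the observer. Set $\eta=\infty$ for a stack that is not full rank.

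\begin{definition}
The signal $(\hat x,u)$ is \emph{FI} if some stack is full rank, and \emph{PI} if there is a sequence of full rank stacks with $t_1\to\infty$ \cite{SCBK}. It is \emph{strongly PI} if there is such a sequence along which $\eta\to0$.
\end{definition}

\subsection{Stack Selection and Stability Analysis}
Besides full rank, the requirement stated in \cite{SCBK} for stack management is
\begin{itemize}
\item[(H0)] if the signal is PI, then $\|\Sigma(t)-\Sh(t)\|\to0$.
\end{itemize}
The proof given there uses instead the following two properties, which it attributes to the management algorithm:
\begin{itemize}
\item[(H1)] if the signal is not PI, then the stack is eventually constant;
\item[(H2)] if the signal is PI, then $w(t)\to0$.
\end{itemize}
Section~\ref{sec:ex} shows that (H0) does not imply (H2).

An alternative to assuming these properties is to use the following rule, an age-weighted form of singular value maximization \cite{CJ}.
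\begin{itemize}
\item[(R)] Fix $h>0$. For $j=1,2,\ldots$, let $\eta_j$ be the infimum of $\eta$ over stacks with $t_N\le jh$. If $\eta_j<\infty$, use on $[jh,(j+1)h)$ one of these stacks with $\eta\le2\eta_j$.
\end{itemize}
The choice is possible because $g(\hat x,u)$ is bounded on $[0,jh]$, so $\eta_j>0$. For an FI signal, $t_M$ is the first $jh$ with $\eta_j<\infty$.

\begin{theorem}\label{thm:main}
Let (G) hold, and let the stack be full rank for $t\ge t_M$. Then, with $\gamma:=(\ku/\kl)^{1/2}$ and a constant $c$ independent of $\Wh(0)$ and of the choice of stacks,
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\|\Wt\|\le\gamma\limsup_{t\to\infty}\|w\|,
\qquad \|w\|\le c\eta .
\end{equation}
In particular:
\begin{itemize}
\item[(a)] under (H1) and (H2), $\Wt$ is UB if the signal is FI, and $\Wt\to0$ if it is PI;
\item[(b)] under (R), $\Wt$ is UB if the signal is FI, and $\Wt\to0$ if it is strongly PI.
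\end{itemize}
\end{theorem}

\begin{proof}
Since $\Sh^+\Sh=I$, \eqref{eq:what} says that $\dot{\Wt}=-K_4(\Wt-w)$. Completing the square,
\begin{align*}
\tfrac{d}{dt}\|\Wt\|^2
&=w^TK_4w-\Wt^TK_4\Wt\\
&\qquad-(\Wt-w)^TK_4(\Wt-w)\\
&\le\ku\|w\|^2-\kl\|\Wt\|^2 .
\end{align*}
Multiply by $e^{\kl t}$ and integrate from $T\ge t_M$ to obtain
\[
\|\Wt(t)\|^2\le e^{-\kl(t-T)}\|\Wt(T)\|^2+\gamma^2\sup_{s\ge T}\|w(s)\|^2 .
\]
Letting $t\to\infty$ and then $T\to\infty$ gives the first inequality in \eqref{eq:main}. This proves (a), where $w$ either tends to zero or is eventually constant.

Next, $\dot{\tilde x}=(A-K_3C)\tilde x$ gives $\tilde x(t)=O(e^{-\lambda t})$. Every sample has $t_i\ge t_1$, so \eqref{eq:res} gives $\|\Sh W^*-\Sigma_u\|\le ce^{-\lambda t_1}$, with one constant $c$ for all stacks. As $w=\Sh^+(\Sh W^*-\Sigma_u)$, the second inequality follows.

Under (R), $\eta_j$ decreases to the infimum of $\eta$ over all stacks. This infimum is finite for an FI signal and zero for a strongly PI signal, so \eqref{eq:main} proves (b).
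\end{proof}

\begin{remark}
Property (H1) holds whenever each new full rank stack is built from samples taken after the preceding replacement, as in the purging scheme of \cite{KRCD}. Indeed, infinitely many such replacements make the signal PI.
\end{remark}

\begin{remark}\label{rem:unif}
Setting $\tilde x=0$ in \eqref{eq:res} gives $\Sigma W^*=\Sigma_u$, and hence
\[
\|w\|\le\|W^*\|\,\|\Sh-\Sigma\|/\smin(\Sh).
\]
Thus (H0) implies (H2) if $\smin(\Sh)$ is bounded away from zero, which is the uniform rank condition of \cite{SAK}. However, if $d=0$ and $A-BF$ is Hurwitz, then $\Sh\to0$ as $t_1\to\infty$, so that condition fails for stacks with $t_1\to\infty$. Theorem~\ref{thm:main} allows $\smin(\Sh)$ to decay.
\end{remark}

\begin{remark}
Rule (R) is causal, but it searches the whole recorded past. For boundedness alone, \eqref{eq:main} shows that it is enough to reject every replacement that increases $\eta$.
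\end{remark}

\subsection{Necessity and Observer Gain Design}
With a dwell time, such as the purging period in the simulations of \cite{SCBK}, the conditions on $w$ cannot be weakened. In that setting, \eqref{eq:main} accounts for every case in which either conclusion of \cite[Thm.~2]{SCBK} is true.

\begin{proposition}\label{prop:nec}
Let (G) hold, and suppose that each stack used from $t_M$ on is full rank and is held for at least $h>0$. Then $\Wt$ is UB if and only if $w$ is bounded, and $\Wt\to0$ if and only if $w\to0$.
\end{proposition}

\begin{proof}
Sufficiency is \eqref{eq:main}. For necessity, let $J$ be an interval of length $h$ on which one stack is used. Integrating $K_4w=\dot{\Wt}+K_4\Wt$ over $J$, and using $\int_JK_4\succeq\kl hI$, gives
\[
\kl h\|w\|\le(2+\ku h)\sup_J\|\Wt\| .
\]
Such intervals cover $[t_M,\infty)$, and both claims follow.
\end{proof}

Without probing, strong PI can be obtained from a fast state observer, provided that the \emph{true} states yield a full rank stack. If $(A,C)$ is observable, pole placement makes any value of $\lambda$ available.

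\begin{proposition}\label{prop:fast}
Let $d=0$, and let the eigenvalues of $A-BF$ have real parts in $[-\mu,0)$. If $\rank\Sigma=p$ for some $t_1<\dots<t_N$, and $\lambda>2p\mu$, then $(\hat x,u)$ is strongly PI.
\end{proposition}

\begin{proof}
Let $\Sigma_s$ and $\Sh_s$ correspond to the times $t_i+s$, $s\ge0$. Choose a $p\times p$ minor $f(s)$ of $\Sigma_s$ with $f(0)\ne0$. It is a linear combination of terms $s^ke^{as}$, where each $a$ is a sum of at most $2p$ eigenvalues of $A-BF$. Hence $\operatorname{Re}a>-\lambda$.

If $f(s)$ were $O(e^{-\lambda s})$, its Laplace transform would be holomorphic on a half-plane containing all of its possible poles. Being rational and vanishing at infinity, the transform would be zero, contradicting $f(0)\ne0$. So $e^{\lambda s}|f(s)|$ is unbounded.

Since $\Sigma_s$ is bounded and $|f(s)|$ is the product of the singular values of the chosen submatrix, $\smin(\Sigma_s)\ge c_1|f(s)|$ for some $c_1>0$. Since $g$ is polynomial and $x,\hat x,u$ are bounded, $\|\Sh_s-\Sigma_s\|\le c_2e^{-\lambda s}$. Therefore
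\[
e^{\lambda s}\smin(\Sh_s)\ge c_1e^{\lambda s}|f(s)|-c_2,
\]
and $\eta\to0$ along a sequence $s\to\infty$.
\end{proof}

\section{Counterexamples}\label{sec:ex}
Both examples lie in the setting of \cite{SCBK}: $d=0$, and only $R_{11}=1$ is omitted from the weights. The gain $K_4$ is any gain allowed by (G).

Call the management \emph{periodic} if, for each integer $j\ge1$, the stack used on $[j,j+1)$ is recorded in $(j-1,j]$. In both examples, every stack is full rank, so the signal is PI. Periodic management satisfies (H0) in both, because $\Sigma$ and $\Sh$ tend to zero.

\subsection{Convergence to the Wrong Weights}
Let $n=m=1$, $A=0$, and $B=C=Q=R=1$. Then $S=F=1$ and $W^*=[S,Q]^T=[1,1]^T$. Take $K_3=1$, $x(0)=1$, and $\hat x(0)=1/2$. The trajectories are $x=e^{-t}$, $u=-x$, and $\hat x=x/2$, so
\[
g(\hat x,u)=\begin{bmatrix}-x^2&x^2/4\\x&0\end{bmatrix},
\qquad
\sigma_u(u)=\begin{bmatrix}-x^2\\2x\end{bmatrix}.
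\]
At every time, $g(\hat x,u)$ is invertible and maps $W^\circ:=[2,4]^T$ to $\sigma_u(u)$. Hence every stack is full rank and has $\Sh^+\Sigma_u=W^\circ$. The update law becomes $\dot{\Wh}=K_4(W^\circ-\Wh)$, and
\[
\Wh(t)\to[2,4]^T\ne W^* .
\]
This holds for every $N$ and every choice of sampling times, so no stack management algorithm makes the convergence assertion of \cite[Thm.~2]{SCBK} true. Here $g(x,u)$ is also invertible, so the condition on $\lambda$ cannot be dropped from Proposition~\ref{prop:fast}.

\subsection{Unbounded Weights}
Let $n=m=2$, $N=3$, $A=0$, and $B=C=I$. For $\rho>0$, let $R=\diag(1,\rho)$ and $Q=\diag(1,4\rho)$. Then $S=\diag(1,2\rho)$ and $F=\diag(1,2)$. With
\[
K_3=\begin{bmatrix}1&-2\\0&3\end{bmatrix},\quad
x(0)=\begin{bmatrix}1\\1\end{bmatrix},\quad
\hat x(0)=\begin{bmatrix}1\\0\end{bmatrix},
\]
substitution in \eqref{eq:xhat} verifies that
\[
u=-\begin{bmatrix}e^{-t}\\2e^{-2t}\end{bmatrix},\qquad
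\hat x=\begin{bmatrix}e^{-3t}\\e^{-2t}-e^{-3t}\end{bmatrix}.
\]

To check the rank, let a null vector of $\Sh$ correspond to symmetric matrices $(S',Q',R')$ with $R'_{11}=0$. The vector $e^t(S'\hat x+R'u)$ is a quadratic polynomial in $e^{-t}$ that vanishes at three points, so its coefficients vanish. With $e_1,e_2$ the standard basis,
\[
R'e_1=0,\qquad S'e_2=2R'e_2,\qquad S'e_1=S'e_2 .
\]
The first two equations give $S'_{12}=2R'_{12}=0$. The third then gives $S'=0$, and so $R'=0$. Finally, $\hat x^TQ'\hat x$ vanishes at three vectors that are pairwise nonparallel, since $\hat x_2/\hat x_1=e^t-1$. Thus $Q'=0$, and every stack is full rank.

Now use periodic management, and suppose that the least-squares solutions $\Sh^+\Sigma_u$ stay bounded. The column of $g(\hat x,u)$ belonging to $S_{11}$ is $2\hat x_1[u_1,1,0]^T$. Its normal equation is
\[
\sum_{i=1}^3\big[\hat x_1(u_1\delta+\Delta_1)\big]_{t=t_i}=0,
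\]
where $\delta$ and the first component $\Delta_1$ of $\Delta$ are evaluated at the least-squares solution. Boundedness of these solutions gives $\delta=O(e^{-2t_i})$ and $\Delta_1=-2e^{-t_i}+O(e^{-2t_i})$. Since $\hat x_1>0$, all three summands are negative for late stacks, a contradiction. So $w$ is unbounded and, by Proposition~\ref{prop:nec}, $\Wt$ is not UB. Full rank and (H0) therefore do not imply the boundedness assertion either, although rule (R) restores it.

\begin{remark}
In this example, $y$, $u$, and $r_1$ do not depend on $\rho$, whereas $W^*$ does. Such nonuniqueness for decoupled systems is known \cite{JM,Town}. Since it occurs here for a PI signal, no estimator can guarantee convergence to $W^*$ from PI alone.
\end{remark}

\section{Conclusion}
The HSO filters the least-squares solutions of its stacks, and one scalar inequality transfers their boundedness or convergence to the weight estimates. This proves the theorem of \cite{SCBK} under the stack properties that its original proof uses. Under rule (R), FI suffices for boundedness and strong PI for convergence, while the counterexamples show that PI alone does not guarantee convergence.

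A natural next step is a selection rule with finite memory that retains the convergence guarantee of (R).

\end{document}
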